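# ON THE NUMBER OF STEPS NEEDED BY NEWTON-LIKE ITERATIONS WITH PRESCRIBED COORDINATE PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study undamped Newton-like iterations in a real Hilbert space, for operators that differ from the identity by a map with Lipschitz constant $\ell\le 1/30$. Each step corrects at most $N$ coordinates in a fixed orthonormal basis, and these coordinates are prescribed before the equation is known. In dimension $mN$, the least number of steps that guarantees halving the error lies between $\frac14m^{1+\ell/80}$ and $2m^{1+80\ell}$. The lower bound holds for every prescription and already for linear equations, although random choices need only $O(m)$ steps. In infinite dimension, the fastest rate at which coordinates can be introduced without losing convergence is $n^{1-\Theta(\ell)}$ in $n$ steps.

*2020 Mathematics Subject Classification.* 65J15, 65F10, 65Y20.
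*Key words and phrases.* Newton-like method, projection method, Gauss–Seidel method, lower bound.

## 1. Introduction

Let $E$ be a real Hilbert space with a finite or countable orthonormal basis $\{e_i\}$. Our subject is the iteration

$$x_{n+1}=x_n+y_n,\quad y_n\in P_nE,\quad P_nA(x_n)y_n=-P_n(F(x_n)+G(x_n))+r_n \tag{1}$$

for a solution $x^*$ of

$$\Phi(x):=F(x)+G(x)=0 \tag{2}$$

in the closed ball $\bar U(x_0,R)$. The linear operator $A(x)$ stands in for $F'(x)$, the term $G$ need not be differentiable, and $r_n$ is a residual. Each $P_n$ is the orthogonal projection onto the span of at most $N$ basis vectors, so each step solves a linear system of order at most $N$. We call the sequence $\{P_n\}$ a *schedule*. It is fixed in advance, and the ranges of its terms may overlap and recur in any way.

Put $\eta=\|\Phi(x_0)\|$. Our hypotheses are that, for $x,y\in\bar U(x_0,R)$ and $n\geq0$,

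$$\|\Phi(x)-\Phi(y)-(x-y)\|\le \ell\|x-y\| \tag{3}$$

and

$$\|P_n(A(x)-I)P_n\|\le \tfrac1{30},\qquad \|r_n\|\le\tfrac1{30}\|y_n\|. \tag{4}$$

Condition (3) holds if $\sup\|F'(x)-I\|$ and the Lipschitz constant of $G$ add up to at most $\ell$. It is a normalized form, with constant majorants, of the conditions in [1] and [4]. If $P_n=I$ and $\ell\le1/30$, a single step divides the error by at least $8$.

Argyros [1] proposed a projected iteration with one fixed projection $P$, in order to reduce (2) to linear systems of bounded order. The proof of his Theorem 2 arrives at $P\Phi(x^*)=0$ and then drops $P$, which is not justified when $P\ne I$. For example, let $P$ project $\mathbb R^2$ onto the first axis, and take $F(x)=x-(1,1)$, $G=0$, $A=I$ and $x_n=(1-2^{-n},0)$. In the notation of [1], the hypotheses hold with $B_1=B_2=0$, $s_n=2^{-n-1}$, $\sigma_n=\mu_n=1/2$ and $R=2$, but the limit does not solve (2). The projection must therefore vary, and we ask what this costs.

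Several particular schedules have been analysed. Oswald [10] showed that a logarithm of the dimension enters the rate of cyclic relaxation for positive definite systems. It comes from triangular truncation of matrices (see [9]), and Oswald and Zhou [11] removed it by random or matrix-dependent reordering. Cyclic methods for nonlinear problems are treated in [5], with damping of order $1/m$ for $m$ blocks, and in [12], with extrapolation. Chazan and Miranker [3] construct a divergent asynchronous schedule for a given matrix, which is the reverse of our order of choices.

Sun and Ye [13] proved a polynomial gap between the cyclic and random orders for positive definite systems, and two symmetrized orders are treated in [14]. Sun and Ye also asked whether a gap persists for all deterministic methods. We know of no earlier superlinear lower bound that covers every schedule under (3).

Let $\dim E=mN$. Denote by $n^*$ the least $n$ for which some schedule keeps $x_1,\dots,x_n$ in the ball and gives $\|x_n-x^*\|\le\frac12\|x_0-x^*\|$, for all data satisfying (3), (4) and $R\ge5\eta$. We prove that

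$$\tfrac14\,m^{1+\ell/80}\le n^*\le 2\,m^{1+80\ell},\qquad 0<\ell\le\tfrac1{30}. \tag{5}$$

Thus no schedule has nearly linear cost, however small the fixed number $\ell$ is, and the excess in the exponent has exact order $\ell$. The examples are nonsymmetric linear systems. We also obtain the corresponding results in infinite dimension and under Kantorovich's hypotheses.

## 2. Divergence Theorems

In this section $0<\ell\le1$. Set

$$\lambda=\ell/5,\quad L=\ln(1/\lambda),\quad H=\lceil e^{2/\lambda}\rceil,\quad b=H^2,\quad B=10b^2,\quad p=80/\ell-1 .$$

These constants satisfy

$$H\ge e^{10},\qquad 1\le L\le\ln H,\qquad B\le 2^{4+58/\ell}\le2^{p-17}. \tag{6}$$

We begin with steps that correct one coordinate. A finite schedule of such steps is a *word* $w$ whose letters are indices. Its *alphabet* is the set of letters that occur in it, and "$w$ has $m$ letters" refers to the size of this set. The word $w|S$ is obtained by deleting all letters outside $S$.

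A *chain* is a list $C=(C_1,\dots,C_r)$ of nonempty lists of letters, with no letter used twice. Its *entrance* is the first letter of $C_1$, and its *exit* is the last letter of $C_r$. It determines a matrix $T_C=(t(a,c))$ as follows.

- Within each list $C_q=(a_1,\dots,a_s)$, put $t(a_i,a_j)=\lambda/(i-j)$ for $i\ne j$.
- If $c$ ends $C_q$ and $a$ begins $C_{q+1}$, put $t(a,c)=\lambda$.
- All other entries are zero.

By Hilbert's inequality, a finite matrix with entries $1/(i-j)$ and zero diagonal has norm at most $\pi$. Each row and each column of $T_C$ contains at most one entry of the second kind. Hence

$$\|T_C\|\le(\pi+1)\lambda<5\ell/6. \tag{7}$$

Let $f$ be the basis vector of the entrance. Starting from $\xi=0$, read $w$ from left to right, and at each letter $a$ make the replacement

$$\xi_a\leftarrow f_a+\sum_c t(a,c)\xi_c . \tag{8}$$

Let $V(w,C)$ be the final value at the exit. For a nonempty word, define $\Gamma(w)=\max_C\ln|V(w,C)|$, where $C$ ranges over the chains formed from letters of $w$.

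**Lemma 1.** *The following hold whenever the words to which $\Gamma$ is applied are nonempty.*

(a) $\Gamma(w)\ge\Gamma(w|S)$.

(b) *Let $w=ucv$, where $c$ is a letter outside $S$. If $c$ does not occur in $u$, then $\Gamma(w)\ge\Gamma(v|S)-L$. If $c$ does not occur in $v$, then $\Gamma(w)\ge\Gamma(u|S)-L$.*

(c) *If $u$ and $v$ have disjoint alphabets, then $\Gamma(uv)\ge\Gamma(u)+\Gamma(v)-L$.*

(d) *If $w_1,\dots,w_b$ are nonempty and have disjoint alphabets, then $\Gamma(w_1\cdots w_b)\ge H/2$.*

**Proof.** (a) Coordinates outside a chain stay zero and affect nothing.

(b) In the first case, take a chain $C$ for $v|S$ and put the list $(c)$ in front of it. All values are zero until $c$ is read, and $\xi_c=1$ from then on. The new chain therefore has value $\lambda V(v,C)$.

In the second case, take a chain $C$ for $u|S$ and append $(c)$. No coordinate depends on $\xi_c$, and its last update gives $\lambda V(u,C)$.

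(c) Join a chain $C$ for $u$ to a chain $C'$ for $v$. While $v$ is read, the exit of $C$ keeps the value $V(u,C)$. The joined chain thus has value $\lambda V(u,C)V(v,C')$.

(d) Choose a letter $a_{i-1}$ from each $w_i$, and use the single list $(a_0,\dots,a_{b-1})$. The diagonal is zero, so consecutive updates of one letter write the same value. The final values are

$$\alpha_0=1,\qquad \alpha_i=\lambda\sum_{s=1}^i\frac{\alpha_{i-s}}s .$$

They are positive, and $\alpha_i\ge\lambda/H$ for $i<H$. Since $\lambda\sum_{s\le H}1/s\ge2$, induction gives $\alpha_i\ge(\lambda/H)2^{\lfloor i/H\rfloor}$. By (6),

$$\ln\alpha_{b-1}\ge(H-1)\ln2-2\ln H\ge H/2. \qquad\blacksquare$$

Part (d) rests on the classical unboundedness of the triangular part of the Hilbert matrix, and it concerns a single sweep. A general schedule can repair such a sweep by returning to earlier coordinates. The next three lemmas measure the cost of these returns.

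**Lemma 2.** *If $w$ has at least $2bs$ letters, where $s$ is a positive integer, then one of the following holds.*

(α) *There is a factorization $w=w'w''$ such that $w'$ and $w''$ have at least $s$ letters in common.*

(β) *Some restriction $w|S$ equals $w_1\cdots w_b$, where the $w_q$ have disjoint alphabets of size $s$.*

**Proof.** Order the letters by first occurrence, and divide the first $2bs$ of them into consecutive groups $J_1,\dots,J_b$ of size $2s$. Write $w=v_1\cdots v_b$, where $v_q$ starts at the first appearance of a letter of $J_q$. Every letter of $J_q$ first occurs in $v_q$. If, for some $q$, at least $s$ of them recur after $v_q$, we have (α). Otherwise each $J_q$ contains $s$ letters that occur only in $v_q$, which gives (β). ∎

We say that $w$ *has $\rho$ rounds* if it is a product of $\rho$ words, each containing its whole alphabet. The following construction is a variant of Hébrard's arch factorization [8].

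**Lemma 3.** *Let $w$ have $\rho$ rounds and more than $K+1$ letters, each occurring at most $K$ times. Then there are an integer $k$ with $\rho\le k\le K$, a factorization $w=u_1\cdots u_{k+1}$, and a set $S$ of all but $k+1$ of the letters, with two properties.*

(a) *Every letter of $S$ occurs in each of $u_1,\dots,u_k$.*

(b) *For each $q\le k$ there is a prefix $u'_{q+1}$ of $u_{q+1}$, with $u'_{k+1}=u_{k+1}$, such that*

$$\Gamma(w)\ge\Gamma\big((u_qu'_{q+1})|S\big)-(k-1)L. \tag{9}$$

**Proof.** Suppose that $u_1,\dots,u_{q-1}$ and letters $c_1,\dots,c_{q-1}$ have been chosen, and let $S_q$ be the alphabet without these letters. If the rest of $w$ contains all of $S_q$, let $u_q$ be its shortest prefix that does so, and let $c_q$ be the last letter of $u_q$. Then $c_q\in S_q$, and $c_q$ occurs only once in $u_q$. Otherwise put $k=q-1$, let $u_{k+1}$ be the rest of $w$, and choose $c_{k+1}\in S_{k+1}$ absent from it.

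For $q\le k$, the letter $c_q$ occurs in each of $u_1,\dots,u_q$. Hence the process stops with $k\le K$, and the sets $S_q$ are nonempty. By induction on $q\le\rho$, the word $u_1\cdots u_q$ is completed within the first $q$ rounds, so $k\ge\rho$. The set $S=S_{k+1}\setminus\{c_{k+1}\}$ satisfies (a).

Fix $q\le k$. Apply the first half of Lemma 1(b) successively to $c_1,\dots,c_{q-1}$. At a cost of $(q-1)L$, this replaces $w$ by $(u_q\cdots u_{k+1})|S_q$.

Now take $i=k,k-1,\dots,q+1$ in turn. Apart from deleted letters, the current word is $u_q\cdots u_i$ followed by a prefix of $u_{i+1}$ that does not contain $c_{i+1}$. The last occurrence of $c_{i+1}$ therefore lies in $u_i$. Cut there and delete $c_{i+1}$, using the second half of Lemma 1(b). What is left of $u_i$ is a proper prefix, so it does not contain $c_i$, and the process can continue.

There are $k-1$ cuts in all. Restricting to $S$ gives (9). ∎

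**Lemma 4.** *Let $w$ have $m\ge4BK$ letters, each occurring at most $K$ times. Then one of the following holds, and all the new words have fewer than $m$ letters.*

(i) *For some integer $t\ge2$ there is a word $w'$ with at least $m/(Bt)$ letters, each occurring at most $K/t$ times, such that $\Gamma(w)\ge\Gamma(w')-2tL$.*

(ii) *There are words $w_1,\dots,w_b$ with disjoint alphabets of size at least $m/B$, each letter occurring at most $K$ times, such that $\Gamma(w)\ge\Gamma(w_1\cdots w_b)-L$.*

**Proof.** Put $s_1=\lfloor m/(2b)\rfloor$ and $s_2=\lfloor(s_1-3)/(2b)\rfloor$. Then

$$s_1\ge s_2\ge \frac m{4b^2}-2\ge\frac{2m}B,\qquad \frac mB>K+1 .$$

Suppose that (ii) fails. We first find a restriction of $w$, with at least $2m/B$ letters, for which Lemma 3 gives $k\ge3$.

By Lemma 2, some restriction with $s_1$ letters has two rounds. Apply Lemma 3 to it. If $k\ge3$, it is the required restriction. If $k=2$, apply Lemma 2 with $s=s_2$ to $(u_2u_3)|S$, which has $s_1-3$ letters. By (9), alternative (β) would imply (ii). Hence $s_2$ letters occur on both sides of a cut in $u_2u_3$. They also occur in $u_1$, so the restriction to these letters has three rounds, and Lemma 3 applied to it gives $k\ge3$.

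For the restriction just found, $|S|\ge 2m/B-K-1\ge m/B$. The words $u_qu'_{q+1}$ with $q\le k$ odd occupy disjoint positions. There are $t=\lceil k/2\rceil\ge2$ of them, and each contains all of $S$. Assign every letter of $S$ to one of these words in which it occurs at most $K/t$ times. Some word receives at least $|S|/t$ letters. By (9), its restriction to those letters satisfies (i). ∎

**Proposition 1.** *Let $w$ have $m$ letters, each occurring at most $K$ times. If $\mu:=mK^{-p}\ge4B$, then $\Gamma(w)\ge L\mu^{1/16}$.*

**Proof.** We argue by induction on $m$, for all real $K\ge1$ at once. Put $\nu=\mu^{1/16}$, and note that $(4B)^{1/16}\ge4$. Since $m\ge4BK$, Lemma 4 applies.

In case (i), by (6), the parameter of $w'$ is at least $\mu t^{p-1}/B\ge\mu t^{16}$. The induction hypothesis gives

$$\Gamma(w)\ge Lt(\nu-2)\ge L\nu .$$

In case (ii), suppose first that $\mu\ge4B^2$. Each $w_q$ has parameter at least $\mu/B\ge4B$. By induction and Lemma 1(c),

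$$\Gamma(w)\ge bL\big(\nu B^{-1/16}-1\big)\ge\tfrac12\,bB^{-1/16}L\nu\ge L\nu .$$

If instead $\mu<4B^2=400H^8$, then $\nu\le2\sqrt H$. Since $(2\sqrt H+1)\ln H\le H/2$ for $H\ge e^{10}$, Lemma 1(d) and (6) give $\Gamma(w)\ge H/2-L\ge L\nu$. ∎

We return to projections of rank at most $N$. Given a linear operator $T$ and $f\in E$, consider the data

$$F(x)=x-f,\quad G(x)=-Tx,\quad A(x)=I,\quad r_n=0,\quad x_0=0. \tag{10}$$

If $\|T\|\le\ell$, they satisfy (3) and (4) for every $R$. Our main lower bound is the following.

**Theorem 1.** *Let $0<\ell\le1$. Suppose that $P_0,\dots,P_{n-1}$ together use $D\geq1$ basis vectors. Put $m=D/N$, and assume that $n\le\frac14m^{1+\ell/80}$. Set*

$$\mu=\frac12\left(\frac{m^{1+\ell/80}}{2n}\right)^{80/\ell},$$

*so that $\mu\ge2^{79}$. Then there are a matrix $T$ and a unit vector $f$, supported on those basis vectors, with $\|T\|<5\ell/6$ and $P_kTP_k=0$ for $k<n$, such that the iterates for (10) satisfy*

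$$\|x_n\|\ge\exp(\mu^{1/16}),\qquad \|x_n-x^*\|\ge\tfrac17\exp(\mu^{1/16})\,\|x_0-x^*\|. \tag{11}$$

*The projected Newton method, with $F(x)=x-Tx-f$, $G=0$ and $A=F'$, has the same first $n$ steps.*

**Proof.** Put $K=2n/m$. At least $D/2$ of the indices used occur in at most $K$ steps. Select one of them, discard every index that shares a step with it, and repeat. Each selection removes at most $KN$ indices, including the selected one. We obtain a set $S$ of at least $m/(2K)$ indices, no two of which share a step.

Let $w$ record the occurrences of these indices in order. Then

$$|S|K^{-p}\ge\tfrac12mK^{-p-1}=\mu\ge2^p\ge4B.$$

Proposition 1 gives a chain $C$ with $|V(w,C)|\ge\exp(\mu^{1/16})$. Take $T=T_C$, and let $f$ be the basis vector of its entrance.

The diagonal of $T$ is zero and each step contains at most one index of $S$, so $P_kTP_k=0$. Both methods therefore reduce to (8), which proves the first inequality in (11). By (7), $\|x^*\|\le6$, and the second inequality follows. ∎

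For instance, if $n\le m^{1+\ell/160}$ and $m$ is large, the error can be multiplied by $\exp(cm^{1/32})$, with $c>0$ depending only on $\ell$.

**Theorem 2.** *Let $E$ be infinite dimensional, let $0<\ell\le1$, and let $D(n)$ count the basis vectors used in the first $n$ steps of a schedule. Unless*

$$D(n)=O\big(n^{1/(1+\ell/80)}\big),$$

*there are $T$ with $\|T\|<\ell$ and $f\in E$ for which the iterates for (10) are unbounded.*

**Proof.** Suppose that $D(n)^{1+\ell/80}/n$ is unbounded. This remains true when finitely many indices are struck from all the projections. We can therefore apply Theorem 1 repeatedly, with arbitrarily large $\mu$, to obtain pairs $(T_s,f_s)$ supported on disjoint finite sets of indices. We choose them so that the iterate for $(T_s,f_s)$ has norm at least $4^s$ at some time $n_s$.

Put $T=\bigoplus_sT_s$ and $f=\sum_s2^{-s}f_s$. Then $\|T\|\le5\ell/6$. The groups of coordinates evolve independently, so $\|x_{n_s}\|\ge2^s$. ∎

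## 3. Convergence Theorems

From now on $0<\ell\le1/30$. Divide the basis into consecutive blocks of $N$ vectors. Letters now denote blocks, and $\Pi_w$ is the orthogonal projection onto the sum of the blocks that occur in a word $w$.

For the moment let $\Phi$ satisfy (3) on all of $E$. A *run* of $w$ is a sequence of points in which each successive letter $a$ produces a step from $z$ to $z+y$ with

$$y\in\Pi_aE,\qquad \|\Pi_a\Phi(z+y)\|\le\tfrac1{10}\|y\|. \tag{12}$$

We say that $w$ has *type* $(\delta,M)$ if, for every such $\Phi$, every run of $w$ from $x$ to $x'$, and every point $z$ of that run,

$$\|\Pi_w\Phi(x')\|\le\delta\|x'-x\|,\qquad \|z-x\|\le M\|\Pi_w\Phi(x)\|.$$

Condition (3) implies that

$$(1-\ell)\|z-z'\|\le\|\Pi_w(\Phi(z)-\Phi(z'))\|\quad\text{if } z-z'\in\Pi_wE. \tag{13}$$

For $\delta\le1/5$, the first inequality in the definition of type therefore gives

$$\|x'-x\|\le\tfrac43\|\Pi_w\Phi(x)\|,\qquad \|\Pi_w\Phi(x')\|\le\tfrac4{15}\|\Pi_w\Phi(x)\|. \tag{14}$$

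In particular, a single letter has type $(1/10,3)$.

Suppose that $\delta\le1/10$ and that $\hat x\in x+\Pi_wE$ satisfies $\Pi_w\Phi(\hat x)=0$. By (13), $(1-\ell)\|x'-\hat x\|\le\frac1{10}(\|x'-\hat x\|+\|x-\hat x\|)$, whence

$$\|x'-\hat x\|\le\tfrac18\|x-\hat x\|. \tag{15}$$

**Lemma 5.** *Let $M\ge3$, $\delta\le1/5$ and $\kappa=\sqrt{1+4\ell^2}$.*

(a) *If $u$ and $v$ have disjoint alphabets and types $(\delta,\kappa M)$ and $(\delta,M)$, then $uv$ has type $(\delta+\ell,\kappa M)$.*

(b) *If $u$ and $v$ have the same alphabet and types $(1/5,M)$ and $(1/5,2M)$, then $uv$ has type $(1/10,M)$.*

**Proof.** Let $u$ lead from $x$ to $x'=x+y$, and let $v$ lead from $x'$ to $x''=x'+y'$.

(a) Here $y\perp y'$ and $\Pi_uy'=0$. In the identity

$$\Pi_{uv}\Phi(x'')=\big[\Pi_u\Phi(x')+\Pi_v\Phi(x'')\big]+\Pi_u\big(\Phi(x'')-\Phi(x')-y'\big),$$

the bracket has norm at most $\delta\|y+y'\|$, and the last term has norm at most $\ell\|y'\|\le\ell\|y+y'\|$. This proves the first bound.

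The second bound is immediate during $u$. Put $\alpha=\|\Pi_u\Phi(x)\|$ and $\beta=\|\Pi_v\Phi(x)\|$. By (3) and (14), $\|\Pi_v\Phi(x')\|\le\beta+\frac43\ell\alpha$. For a point $z$ reached during $v$, orthogonality and the Cauchy–Schwarz inequality give

$$\|z-x\|^2\le\tfrac{16}9\alpha^2+M^2\big(\beta+\tfrac43\ell\alpha\big)^2\le\tfrac{16}9\alpha^2+\kappa^2M^2\big(\beta^2+\tfrac12\alpha^2\big)\le\kappa^2M^2(\alpha^2+\beta^2).$$

(b) By (13),

$$(1-\ell)\|y'\|\le\tfrac15(\|y\|+\|y'\|)\le\tfrac15\|y+y'\|+\tfrac25\|y'\|.$$

Thus $\|y'\|\le\frac12\|y+y'\|$, and so $\|\Pi_{uv}\Phi(x'')\|\le\frac1{10}\|y+y'\|$. During $v$, by (14),

$$\|z-x\|\le\big(\tfrac43+\tfrac8{15}M\big)\|\Pi_{uv}\Phi(x)\|\le M\|\Pi_{uv}\Phi(x)\|. \qquad\blacksquare$$

The next construction uses two recursions. The first repeats each subproblem twice, as a multigrid W-cycle does [7]. Alone, it gives a bound $M$ that grows with the number of blocks, which would not keep the iterates in a fixed ball. The second, which resembles the rebuilding method of Bentley and Saxe [2], removes this growth.

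**Proposition 2.** *Every set of $m$ letters is the alphabet of a word of type $(1/10,3\sqrt2)$ and length at most $2m^{1+80\ell}$.*

**Proof.** For $M\ge3$, let $K(m,M)$ be the least $K$, possibly infinite, with the following property: every nonempty set of at most $m$ letters is the alphabet of a word of type $(1/10,M)$ that uses each letter at most $K$ times. This quantity is nondecreasing in $m$ and nonincreasing in $M$, and $K(1,M)=1$.

Put $j=\lfloor1/(10\ell)\rfloor$, so that $j\ge3$ and $6/j\le80\ell$. Join words on disjoint alphabets in pairs, through $j$ levels. By Lemma 5(a), words of type $(1/10,M)$ produce a word of type $(1/5,\kappa^jM)$. Repeating this word and applying Lemma 5(b) gives

$$K(2^jm,\kappa^jM)\le2K(m,M). \tag{16}$$

For the second recursion, split an alphabet into at most $q$ parts of size at most $m$. Let $v_s$ be a word of type $(1/10,M)$ on the $s$th part, and let $v_s'$ be a word of type $(1/10,2M)$ on the union of the first $s$ parts. Define $u_1=v_1$ and $u_s=u_{s-1}v_sv_s'$. By the two parts of Lemma 5, each $u_s$ has type $(1/10,\kappa M)$. Hence

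$$K(qm,\kappa M)\le K(m,M)+qK(qm,2M). \tag{17}$$

Set

$$d=16j^2,\qquad Q=2^{4j},\qquad K_i(k)=K\big(2^{dk},\,3\cdot2^{i/2}\big).$$

Then $\kappa^d\le e^{0.32}<\sqrt2$ and $4d\le Q$. For $i,k\ge1$, applying (16) $16j$ times yields

$$K_i(k)\le Q^4K_{i-1}(k-1). \tag{18}$$

For $1\le s\le k$, apply (17) $d$ times with $q=2^s$. Since $d2^s\le Q^s/2$, we obtain

$$K_i(k)\le K_{i-1}(k-s)+\tfrac12Q^sK_{i+1}(k). \tag{19}$$

We claim that, for $i\ge1$ and $k\ge0$,

$$K_i(k)\le Q^{8k+4\tau},\qquad\text{where }\tau=2^{1-i}k. \tag{20}$$

The proof is by induction on $k$, starting from $K_i(0)=1$ for all $i\ge0$. When $i=1$, the argument uses $K_0$ only at $0$.

Let $k\ge1$. If $\tau\le1$, then (18) gives

$$K_i(k)\le Q^{4+8(k-1)+8\tau}\le Q^{8k+4\tau}.$$

This covers all large $i$. For the remaining values we use downward induction on $i$. Here $\tau>1$, and $s=\lceil\tau\rceil$ satisfies $\tau\le s\le\min(k,2\tau)$. By (19),

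$$K_i(k)\le Q^{8(k-s)+8\tau}+\tfrac12Q^{s+8k+2\tau}\le Q^{8k}+\tfrac12Q^{8k+4\tau}\le Q^{8k+4\tau}.$$

This proves (20). In particular, $K_1(k)\le Q^{12k}=(2^{dk})^{3/j}$.

If $m>2^d$, take $k=\lceil(\log_2m)/d\rceil$. Then $m\le2^{dk}\le m^2$, so $K(m,3\sqrt2)\le m^{6/j}$. If $m\le2^d$, apply (16) $\lceil(\log_2m)/j\rceil\le16j$ times, starting from $K(1,3)=1$, to get $K(m,3\sqrt2)\le2m^{1/j}$. In both cases $K(m,3\sqrt2)\le2m^{80\ell}$. ∎

We can now give a semilocal theorem in which the limit solves (2) itself.

**Theorem 3.** *Let $\dim E=mN$ and $0<\ell\le1/30$. There is a periodic schedule, with period $n_0\le2m^{1+80\ell}$, that has the following property. Whenever (3), (4) and $R\ge5\eta$ hold, equation (2) has exactly one solution $x^*$ in $\bar U(x_0,R)$, and the iterates (1) stay in this ball. For $k\ge0$ and $n\ge kn_0$ they satisfy*

$$\|x_{kn_0}-x^*\|\le8^{-k}\|x_0-x^*\|,\qquad \|x_n-x^*\|\le6\cdot8^{-k}\|x_0-x^*\|. \tag{21}$$

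*Moreover, (5) holds.*

**Proof.** Extend $I-\Phi$ to $E$ by composing it with the nearest point map onto the ball. Then (3) holds everywhere. By the contraction principle, the extended $\Phi$ has a unique zero $x^*$, and $\|x^*-x_0\|\le\eta/(1-\ell)\le R$.

Take the word $W$ of Proposition 2 and repeat it periodically. By Lemma 5(b), every power of $W$ has type $(1/10,3\sqrt2)$.

Suppose that $x_0,\dots,x_n$ lie in the ball. For $k\le n$, (1) gives

$$P_k\Phi(x_{k+1})=P_k\big(\Phi(x_{k+1})-\Phi(x_k)-y_k\big)+P_k(I-A(x_k))y_k+r_k .$$

By (3) and (4), these steps satisfy (12). Steps of the form $y=-\Pi_a\Phi(z)$ also satisfy (12), so $x_0,\dots,x_{n+1}$ can be continued to a run of a power of $W$. Therefore $\|x_{n+1}-x_0\|\le3\sqrt2\,\eta\le R$. By induction, all the iterates lie in the ball.

The first bound in (21) follows from (15). During the period that starts at $x_{kn_0}$, the distance from that point is at most $3\sqrt2(1+\ell)\|x_{kn_0}-x^*\|$. This gives the second bound. The upper estimate in (5) is the first bound with $k=1$.

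For the lower estimate, consider any schedule with $n\le\frac14m^{1+\ell/80}$ steps. If it omits a basis vector $e_i$, it makes no progress on (10) with $T=0$ and $f=e_i$. If it uses every basis vector, Theorem 1 gives an equation on which it increases the error. ∎

The next result is the counterpart of Theorem 2.

**Theorem 4.** *Let $E$ be infinite dimensional and $0<\ell\le1/30$. There is a schedule with*

$$D(n)\ge\tfrac18Nn^{1/(1+80\ell)}$$

*such that, whenever (3), (4) and $R\ge12\eta$ hold, the iterates (1) stay in $\bar U(x_0,R)$ and converge to the unique solution of (2) there.*

**Proof.** Let $W_s$ be the word of Proposition 2 on the first $2^s$ blocks, and use the schedule $W_0W_1W_2\cdots$. The length of $W_0\cdots W_s$ is at most $4\cdot2^{s(1+80\ell)}$, which gives the bound on $D(n)$.

Extend $\Phi$ as in the proof of Theorem 3. By the continuation argument used there, it suffices to show that every run of this schedule from $x_0$ stays within $12\eta$ of $x_0$ and converges to $x^*$.

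Write $\Pi_s=\Pi_{W_s}$. The contraction principle gives a point $\hat x_s\in x_0+\Pi_sE$ with $\Pi_s\Phi(\hat x_s)=0$. By (13), $\|\hat x_s-x_0\|\le\eta/(1-\ell)$. The points $\xi_s=x_0+\Pi_s(x^*-x_0)$ tend to $x^*$, and (13) gives $(1-\ell)\|\hat x_s-\xi_s\|\le\|\Phi(\xi_s)\|$. Hence $\hat x_s\to x^*$.

Let $z_s$ be the point reached after $W_s$, with $z_{-1}=x_0$. By (15),

$$\|z_s-\hat x_s\|\le\tfrac18\|z_{s-1}-\hat x_s\|.$$

It follows that $z_s\to x^*$. It also follows that

$$\|z_s-x_0\|\le\frac{9\eta}{8(1-\ell)}+\frac18\|z_{s-1}-x_0\|,$$

so $\|z_s-x_0\|\le\frac43\eta$ by induction.

Every point reached during $W_s$ is within $3\sqrt2\,\|\Phi(z_{s-1})\|$ of $z_{s-1}$. This quantity tends to zero and is at most $3\sqrt2\,(1+\frac43(1+\ell))\eta\le10.1\,\eta$. Both assertions follow. ∎

Finally, for Newton's method the excess in the exponent has the order of the Kantorovich parameter.

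**Corollary.** *Let $\dim E=mN$, $m\ge2$ and $0<h\le1/150$. Consider (1) with $G=0$, $A=F'$ and $r_n=0$, for all $F:E\to E$ such that $F'(x_0)=I$ and $F'$ has a Lipschitz constant $\gamma$ with $\gamma\eta\le h$. The least length of a schedule that halves the error for all these equations lies between*

$$\tfrac14(m-1)^{1+h/120}\quad\text{and}\quad 2m^{1+400h}.$$

**Proof.** On $\bar U(x_0,5\eta)$ we have $\|F'(x)-I\|\le5h$, so Theorem 3 applies with $\ell=5h$.

Now take a schedule of length $n\le\frac14(m-1)^{1+h/120}$. As before, we may assume that it uses every basis vector, and also that $P_0\ne0$. Choose a basis vector $e$ in the range of $P_0$. Strike the indices of $P_0$ from all steps and apply Theorem 1 with $\ell=2h/3$. With the resulting $T$ and $f$, put

$$F(x)=x-\langle x,e\rangle Tx-f-e,\qquad x_0=0 .$$

Then $F'(0)=I$ and $\eta=\sqrt2$. Since $Te=0$, the Cauchy–Schwarz inequality gives

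$$\|\langle x,e\rangle Ty+\langle y,e\rangle Tx\|\le\ell\|x\|\,\|y\|.$$

We may therefore take $\gamma=\ell$, and $\gamma\eta\le h$.

The first step gives $x_1=e$. The range of $T$ is orthogonal to $e$, so the $e$-coordinate then stays equal to $1$. The other coordinates follow the iteration of Theorem 1. Thus $\|x_n\|\ge\exp(2^{79/16})$, while the solution has norm less than $7$, and the error has increased. ∎

**Remark.**

(a) Suppose that (3) holds on $E$, that $A=I$ and $r_n=0$, and that each step picks one of the $m$ blocks independently and uniformly. Averaging over this choice gives the standard estimate (compare [6])

$$\mathbb E\|x_{n+1}-x^*\|^2\le\Big(1-\frac{1-\ell^2}m\Big)\,\mathbb E\|x_n-x^*\|^2 .$$

So $O(m)$ random steps halve the root mean square error for each equation. Hence (5) is a polynomial gap between the random order and all prescribed orders. Our matrices are not symmetric, so it does not settle the question of [13] for positive definite systems.

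(b) The lower bounds concern undamped steps along coordinate subspaces that are fixed in advance. They do not cover adaptive choices, damping, projections onto other subspaces, or methods that store corrections and apply them later.

(c) The constants in (5) have not been optimized, and the lower bound exceeds $m$ only when $m>4^{80/\ell}$. A threshold exponential in $1/\ell$ is unavoidable: by (16), two cyclic sweeps suffice when $m\le2^{\lfloor1/(10\ell)\rfloor}$. We have not determined the best coefficient of $\ell$ in the exponent.

## References

[1] I.K. Argyros, "On the convergence of some projection methods and inexact Newton-like iterations," *Tamkang J. Math.*, 25, (4), (1994).

[2] J.L. Bentley and J.B. Saxe, "Decomposable searching problems I. Static-to-dynamic transformation," *J. Algorithms*, 1, (1980), 301-358.

[3] D. Chazan and W. Miranker, "Chaotic relaxation," *Linear Algebra Appl.*, 2, (1969), 199-222.

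[4] X. Chen and T. Yamamoto, "Convergence domains of certain iterative methods for solving nonlinear equations," *Numer. Funct. Anal. Optim.*, 10, (1989), 37-48.

[5] Y.T. Chow, T. Wu and W. Yin, "Cyclic coordinate update algorithms for fixed-point problems: analysis and applications," arXiv:1611.02456.

[6] P.L. Combettes and J.-C. Pesquet, "Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping II: mean-square and linear convergence," *Math. Program.*, 174, (2019), 433-451.

[7] W. Hackbusch, *Multi-Grid Methods and Applications*, Springer, Berlin, 1985.

[8] J.-J. Hébrard, "An algorithm for distinguishing efficiently bit-strings by their subsequences," *Theoret. Comput. Sci.*, 82, (1991), 35-49.

[9] R. Mathias, "The Hadamard operator norm of a circulant and applications," *SIAM J. Matrix Anal. Appl.*, 14, (1993), 1152-1167.

[10] P. Oswald, "On the convergence rate of SOR: a worst case estimate," *Computing*, 52, (1994), 245-255.

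[11] P. Oswald and W. Zhou, "Random reordering in SOR-type methods," arXiv:1510.04727.

[12] C. Song and J. Diakonikolas, "Cyclic coordinate dual averaging with extrapolation for generalized variational inequalities," arXiv:2102.13244.

[13] R. Sun and Y. Ye, "Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version," arXiv:1604.07130.

[14] P. Xiao, Z. Xiao and R. Sun, "Understanding limitation of two symmetrized orders by worst-case complexity," arXiv:1910.04366.
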